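# Sharpness-Aware Minimization Learns High-Leap Targets from Nearly Linearly Many Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sharpness-Aware Minimization (SAM) often generalizes better than stochastic gradient descent (SGD), but most guarantees for it apply equally well to SGD. In this work, we prove that SAM learns with polynomially fewer samples than tuned SGD on the same network. We study one-hidden-layer tanh networks under the square loss, on a class of Gaussian multi-index models in dimension $d$. The class contains targets of every odd leap $k\ge3$, including the monomial $z_1\cdots z_k$ and teacher networks with $k$ neurons. From a small random initialization, stochastic SAM with a constant step size and radius reaches any fixed accuracy with $\tilde O(d)$ samples, for every $k$. The width is independent of $d$. No layer-wise training, projection, re-initialization or label preprocessing is used. By comparison, one-pass SGD on this network needs $d^{2-1/(k-1)-o(1)}$ samples for all polynomially bounded step sizes and initialization scales. Methods that use population gradients of fixed inverse-polynomial precision, including full-batch SAM, need $d^{\Omega(k)}$ steps on any architecture. The proof shows that the ascent step first runs a spectral method on a residual-weighted covariance matrix, after which the same dynamics fit the target degree by degree.

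## 1 Introduction

Sharpness-Aware Minimization (SAM) evaluates each gradient after a short ascent step on the weights [12]. This small change to SGD often lowers the test error, and the basic theoretical question is why. An answer has to be comparative. It should exhibit problems that SAM solves and that the same network, trained without the ascent step, cannot solve from the same amount of data.

Sun and Lin [20] prove fast generalization rates for SAM on shallow networks through algorithmic stability. Their radius shrinks like $1/T$ and their bounds also hold at radius zero, so they leave the advantage over GD and SGD open. A separation from SGD is known in a signal–noise model, for a prescribed range of initializations and step sizes [8]. Other works identify the sharpness that SAM reduces near a manifold of minimizers [24], or show that the flattest interpolants generalize [22, 23]. Closest to this paper, Arnaboldi et al. [4] observe that taking two gradients on one sample, as SAM does, creates nonlinear functions of the label. They prove that one neuron, constrained to the sphere and trained with the correlation loss, then acquires a nonzero correlation with the direction of a single-index model.

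We use Gaussian multi-index models as the benchmark. The label depends on $x\in\mathbb R^d$ only through a hidden subspace of fixed dimension. For the targets considered here, the *leap* $k$ is the lowest degree of a polynomial that correlates with the label. It is the standard measure of difficulty for gradient methods, and the usual analyses of one-pass SGD take about $d^{k-1}$ samples [1, 6].

In this work, we prove that unmodified stochastic SAM trains a shallow tanh network to arbitrarily small error with $\tilde O(d)$ samples, on targets of arbitrarily large leap (Theorem 3.1). We know of no earlier end-to-end guarantee of this kind for SAM. Two lower bounds turn it into a separation. The first concerns exact one-pass SGD with tuned step sizes, initialization scale and weight decay (Theorem 4.1). The second concerns every method that uses noisy population gradients (Theorem 4.2). The competitors are thus free to learn features; they are not restricted to the kernel regime.

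Our analysis starts from the following picture. To first order, SAM descends $\frac12(|\Phi-y|+\rho\|\nabla\Phi\|)^2$, so each example's sharpness is weighted by its own residual. A tanh network lowers $\|\nabla\Phi\|$ by saturating its neurons. All neurons therefore grow, and they grow fastest in the directions where the residual is large. This finds the hidden subspace even though the label has no low-degree correlation with it. The harder step is to show that the same dynamics go on to fit the target. We prove that the cumulants of the growing cloud of neurons obey a strict hierarchy, which lets us control its moments one degree at a time.

Section 2 gives the setup. Section 3 states the main result and Section 4 the lower bounds. Section 5 proves the main result from two propositions. Section 6 reviews related works and Section 7 concludes. The appendices contain the remaining proofs.

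**Related works.** Further comparison with the literature on SAM and on multi-index models appears in Section 6.

**Notations.** We write $\|\cdot\|$ for Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. The norms $\|f\|_1,\|f\|_2$ are taken under the standard Gaussian measure. The bracket $\langle\cdot\rangle$ averages over the neurons $j\in[m]$. For a configuration $W=(w_1,\dots,w_m)$ we set
$$\|W\|^2=\langle\|w_j\|^2\rangle,\qquad \bar w=\langle w_j\rangle,\qquad e_j=w_j-\bar w,\qquad e=(e_1,\dots,e_m).$$
The expectation $\mathbb E_t$ is conditional on the past, and $\tilde O$ hides powers of $\log d$.

## 2 Preliminary

We consider regression with the loss $F(W;x,y)=\frac12(\Phi(W,x)-y)^2$. The link function and the noise level are fixed while $d$ grows.

**Assumption 1 (Data Distribution).** The input is $x\sim N(0,I_d)$, and
$$y=g(z)+\xi,\qquad z=U^\top x .$$
The unknown matrix $U\in\mathbb R^{d\times r}$ has orthonormal columns, and $\xi\sim N(0,\varsigma^2)$ is independent of $x$, with $\varsigma>0$. The link $g$ is odd and nonzero, and $|g(z)|\le C(1+\|z\|)^p$ for some $p\ge1$. It is invariant under a group $\mathcal G\subset O(r)$ that acts irreducibly on $\mathbb R^r$.

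The invariance is no restriction when $r=1$. We write $g_U(x)=g(U^\top x)$, $P_U=UU^\top$ and $P_\perp=I-P_U$.

**Assumption 2 (Residual Spike).** Let $b\in\mathbb R^r$ be the minimizer of $\mathbb E|b\cdot z-y|$. Then
$$\gamma:=\mathbb E\big[\operatorname{sgn}(b\cdot z-y)\,(2b\cdot z-y)\,(\|z\|^2-r)\big]>0 .$$

The minimizer is unique by strict convexity. For $r\ge2$, invariance forces $b=0$, and Assumption 2 says only that $|y|$ is positively correlated with $\|z\|^2$. Both assumptions hold for standard hard instances.

**Proposition 2.1 (Examples).** Let $k\ge3$ be odd. Each of the following links has leap $k$ and satisfies Assumptions 1 and 2.

1. $g(z)=z_1\cdots z_k$ and $g(z)=\operatorname{Re}(z_1+iz_2)^k$, for every $\varsigma>0$.
2. The teacher network $g(z)=h^{-k}\sum_{l=1}^k\tanh(h\,n_l\cdot z)$, where $n_l=(\cos\frac{2\pi l}k,\sin\frac{2\pi l}k)$, for every $\varsigma>0$ and all sufficiently small $h>0$.
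3. The Hermite polynomial $g=\mathrm{He}_k$ with $r=1$, for all sufficiently large $\varsigma$.

The network has one hidden layer and fixed signs $a_j\in\{\pm1\}$, as in [20]:
$$\Phi(W,x)=\frac1{\sqrt m}\sum_{j=1}^ma_j\,\sigma(w_j\cdot x),\qquad\sigma=\tanh .\tag{2.1}$$
It is trained by the original normalized SAM update, with one pass over the data.

**Algorithm 1 (Stochastic SAM).** Draw the initial neurons independently from $N(0,\alpha^2I_d)$. For $t=0,1,\dots$, take a fresh sample $(x_t,y_t)$ and set
$$\tilde W_t=W_t+\rho\,\frac{\nabla F(W_t;x_t,y_t)}{\|\nabla F(W_t;x_t,y_t)\|_F},\qquad W_{t+1}=W_t-\eta\,\nabla F(\tilde W_t;x_t,y_t).$$

The denominator is almost surely nonzero.

## 3 Generalization Bounds of SAM for Multi-Index Models

**Theorem 3.1.** Let Assumptions 1 and 2 hold and let $\epsilon\in(0,1)$. There are $\delta>0$ and $m_0$ such that, for every $m\ge m_0$, the following holds for some $q>0$ and all sufficiently large $d$. Run Algorithm 1 on the network (2.1) with
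$$\rho=\delta\sqrt{m/d},\qquad\eta=\frac1{d\log^{p+5}d},\qquad\alpha=d^{-q}.$$
There are deterministic times $T'<T=O(d\log^{p+6}d)$ such that, with probability at least $1-\epsilon$,
$$\frac1{T-T'}\sum_{t=T'}^{T-1}\big\|\Phi(W_t,\cdot)-g_U\big\|_1\le\epsilon .$$
If $g$ is a polynomial, the same statement holds with $\|\cdot\|_2$. The constants $\delta,m_0,q$ do not depend on $d$, and none of the choices depends on $U$.

The number of samples is $T$. The leap affects only constants and logarithms, and the dependence on $d$ matches, up to logarithms, the number of unknown parameters in $U$. The radius does not shrink with time: the ascent step moves a typical preactivation by about $\delta$ throughout training.

**Corollary 3.2.** For every odd $k\ge3$, stochastic SAM learns each leap-$k$ target of Proposition 2.1 to any fixed accuracy, with constant width and $\tilde O(d)$ samples.

## 4 Lower Bounds for SGD and Full-batch Methods

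We first remove the ascent step and allow the remaining hyperparameters to be tuned.

**Theorem 4.1.** Let Assumption 1 hold with leap $k\ge3$, and fix $m$ and $q,c>0$. Train the network (2.1) from $N(0,\alpha^2I_d)$ neurons, where $d^{-q}\le\alpha\le d^q$, by one-pass SGD with weight decay:
$$W_{t+1}=\beta_tW_t-\eta_t\nabla F(W_t;x_t,y_t).$$
The parameters $\eta_t\in[0,d^q]$ and $\beta_t\in[1-q/d,1]$ may depend on the past. With probability $1-o(1)$,
$$\|\Phi(W_t,\cdot)-g_U\|_1\ge\tfrac13\|g\|_1\qquad\text{for all }t\le d^{\,2-\frac1{k-1}-c}.$$

This range contains the step size and initialization of Theorem 3.1. For methods that see only averaged gradients, the gap grows without bound in $k$.

**Theorem 4.2.** Let Assumption 1 hold with leap $k$ and uniformly random $U$. Let $f(\vartheta,x)$ be any differentiable square-integrable model with $\mathbb E\|\nabla_\vartheta f\|^2\le R^2$. An algorithm adaptively chooses $T$ parameter values. At each one it receives the population gradient $\mathbb E[(f-y)\nabla_\vartheta f]$ plus independent $N(0,\iota^2I)$ noise. It then outputs any function $\hat f$. Then
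$$\mathbb P\big(\|\hat f-g_U\|_1<\tfrac13\|g\|_1\big)\le C\sqrt T\,d^{-k/4}R/\iota+o(1).$$

Theorem 4.2 is a standard correlational-query argument [2, 9], included for comparison. In this oracle model it covers gradient descent with any schedule, momentum or preconditioner, and also full-batch SAM. If $R/\iota$ is bounded by a fixed power of $d$, all of them need $d^{k/2-O(1)}$ steps. Both theorems are proved in Appendix E.

## 5 Proof Strategy and Discussion

The parameters are chosen in the following order: an odd degree $K\ge3$ and an odd polynomial $P^*$ of degree at most $K$, then a small $\delta$, then large $m$, $q$ and $d$.

Constants $C,c>0$ and $O(\cdot)$ may depend on $g,\varsigma,\epsilon,K,P^*,\delta$. A constant $C_K$ does not depend on $\delta$. A constant $C_m$, also implicit in $O_m(\cdot)$, is at most $Cm^C$. The symbol $o_m(1)$ tends to zero as $m\to\infty$, and $o_d(1)$ tends to zero as $d\to\infty$ with everything else fixed. Constants in bounds on the number of steps may also depend on $m$ and $q$.

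### 5.1 Properties of the SAM Update

Since $\sigma$ is odd, replacing $w_j$ by $a_jw_j$ reduces the problem to $a_j=1$. For a sample $(x,y)$ put $u_j=w_j\cdot x$, $s=\operatorname{sgn}(\Phi-y)$, and
$$\Delta=\frac{\delta\|x\|/\sqrt d}{\langle\sigma'(u_j)^2\rangle^{1/2}},\qquad\Gamma=\big\langle\sigma\big(su_j+\Delta\sigma'(u_j)\big)\big\rangle-\frac{sy}{\sqrt m},\qquad\psi_\Delta(u)=\sigma'\big(u+\Delta\sigma'(u)\big).$$
The ascent step sends $u_j$ to $u_j+s\Delta\sigma'(u_j)$. Hence Algorithm 1 is exactly
$$w_j^+=w_j-\eta\,\Gamma s\,\psi_\Delta(su_j)\,x .\tag{5.1}$$
Let $B_j(W)=-\mathbb E[\Gamma s\,\psi_\Delta(su_j)x]$ be its drift.

For neurons in the span of $U$, identified with $\mathbb R^r$, we define the *reduced system* by replacing $\|x\|/\sqrt d$ with $1$:
$$\dot w_j=-\nabla V_t(w_j),\qquad\nabla V_t(w)=\mathbb E\big[\Gamma s\,\psi_\Delta(s\,w\cdot z)\,z\big].\tag{5.2}$$
Here $\Gamma,s,\Delta$ are computed from the configuration at time $t$. All neurons therefore follow one common time-dependent vector field.

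**Lemma 5.1.** The following hold for $\|W\|\le1$.

1. For every fixed $n$, the $L^n$ norms of $\Gamma-\sigma(\delta)$ and $\Delta-\delta$ are $O(\|W\|+m^{-1/2})$. The same is true in the reduced system.
2. The first two derivatives of $B$ are bounded by $C_m$. If $P_\perp W=0$, then $P_\perp B(W)=0$, and $B(W)$ is within $O(d^{-1/2})$ of the field in (5.2).
3. We have $\mathbb E\|W^+-W\|^2\le C\eta^2d$ and $\mathbb E\|e^+-e\|^2\le C\eta^2d\|e\|^2$.

Let $B_0(v)$ be the common drift when all neurons equal $v$, and put $\lambda_0=-\sigma(\delta)\sigma''(\delta)>0$. The next lemma shows that the mean neuron is stable, while the differences between neurons grow fastest along $U$.

**Lemma 5.2.**

1. On a ball $\|v\|\le c_0$, the matrix $DB_0(v)$ is symmetric and $DB_0(v)\preceq-\frac12I$. The field $B_0$ has a unique zero $v_*$ there, with $P_\perp v_*=0$ and $\|v_*\|\le Cm^{-1/2}$.
2. There are symmetric matrices $A(v)$ such that, for $\|W\|\le1$ and $\|v\|\le1$,
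$$B_j(W)=B_0(\bar w)+A(\bar w)e_j+O_m(\|e\|^2),\qquad\|A(v)-\lambda_0I\|\le C(\|v\|+m^{-1/2}).$$
3. We have $A(v_*)=\lambda P_U+\lambda_\perp P_\perp$ with $\lambda-\lambda_\perp\ge cm^{-1/2}$.

Both lemmas are proved in Appendix B.

### 5.2 Proof of Theorem 3.1

The proof has three steps: (i) the neurons form a small Gaussian cloud in the hidden subspace; (ii) the reduced system fits the target from any such cloud; (iii) Algorithm 1 tracks the reduced system. Fix a sufficiently large even integer $N=N(K)$.

**Proposition 5.3 (Alignment).** There are $\tau_0\in[m^{-C},m^{-1}]$ and a deterministic $t_1=O(\eta^{-1}\log d)$ such that, with probability at least $1-\epsilon/2-o_d(1)$, we have $\|P_\perp W_{t_1}\|=o_d(1)$ and
$$\begin{gathered}U^\top w_{t_1,j}=v+\tau_0L\omega_j,\qquad\|v\|\le Cm^{-1/2},\qquad\|L-I\|=o_m(1),\\ \big|\langle\omega_j^\beta\rangle-\mathbb Ez^\beta\big|\le Cm^{-1/2}\quad\text{for all multi-indices }|\beta|\le N,\end{gathered}\tag{5.3}$$
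for some $v,\omega_j\in\mathbb R^r$ and $L\in\mathbb R^{r\times r}$.

**Proposition 5.4 (Fitting).** Start (5.2) from a configuration of the form (5.3). Put $\tau(t)=\tau_0e^{\lambda_0t}$ and $\tau_K=m^{-1/(4K)}$, and let $\mathcal I$ be the time interval on which $\tau_K\le\tau\le2\tau_K$. Then $\|W\|=o_m(1)$ until the end of $\mathcal I$, and
$$\frac1{|\mathcal I|}\int_{\mathcal I}\mathbb E|\Phi-y|\,dt\le(1+C_K\delta)\,\mathbb E|P^*(z)-y|+o_m(1).$$
Moreover, $\|\Phi-P^*\|_2\le C_K\|\Phi-P^*\|_1+o_m(1)$ on $\mathcal I$.

These propositions are proved in Appendices C and D.

To deduce the theorem, fix $\epsilon'>0$. Odd polynomials are dense among odd functions in Gaussian $L^2$, so we can choose $P^*$ with $\|P^*-g\|_1\le\epsilon'$. For small $\delta$ and large $m$, the average in Proposition 5.4 is at most $\mathbb E|\xi|+3\epsilon'$.

The function $\varphi(a)=\mathbb E|a-\xi|-\mathbb E|\xi|$ is even, convex and strictly increasing on $[0,\infty)$. It satisfies $\mathbb E|\Phi-y|-\mathbb E|\xi|=\mathbb E\varphi(\Phi-g)$. By Jensen's inequality, the average of $\|\Phi-g\|_1$ over $\mathcal I$ is at most $\varphi^{-1}(3\epsilon')$, which is below $\epsilon/2$ for small $\epsilon'$. If $g$ is a polynomial, take $P^*=g$. Then $K$ is independent of $\epsilon'$, and the last claim of Proposition 5.4 gives the bound in $L^2$.

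It remains to return to Algorithm 1. The interval $\mathcal I$ ends by time $C\log m$, which does not depend on $d$. Over the corresponding steps after $t_1$, the accumulated martingale part of (5.1) is $o_d(1)$ with probability $1-o_d(1)$. This follows from Lemma 5.1(3), Doob's inequality and $\eta d\to0$. Lemma 5.1(2) and Grönwall's inequality then show that the iterates stay within $o_d(1)$ of the reduced solution. Finally,
$$\|\Phi(W,\cdot)-\Phi(W',\cdot)\|_2\le\sqrt m\,\|W-W'\| .$$
The theorem follows by taking $T'$ and $T$ to be the rounded endpoints of $t_1+\mathcal I/\eta$. ∎

## 6 Related works

### 6.1 Sharpness-Aware Minimization

**Generalization analysis.** The first bound for SAM is PAC-Bayesian [12], and stability bounds for shallow networks are given in [20]. The separation in [8] comes from preventing the memorization of noise. Ours comes from finding features that SGD does not find in the same number of steps. The importance of computing the ascent step on small batches was observed in [3, 12]. Theorems 3.1 and 4.2 give a setting in which it changes the exponent of $d$.

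**Implicit bias.** The bias of SAM is understood in detail for diagonal linear networks [3, 18], and near a manifold of minimizers as the radius and step size vanish [24]. The limiting sharpness flow converges globally for certain activations when the inputs are linearly independent [13]. The results of [22, 23] concern the generalization of flattest interpolants and do not prove that SAM reaches them.

### 6.2 Learning Multi-Index Models

**Gradient methods.** Information and leap exponents were introduced in [1, 6]. Rotationally symmetric teachers like those in Proposition 2.1 were used for query lower bounds in [11]. These barriers can be avoided by reusing data [4, 10, 16] or by changing the loss [15, 25].

The end-to-end guarantees with nearly linear sample size in [16, 25] train the layers in separate stages, and [16] treats single-index models. The result of [25] needs no symmetry of the link, but it requires $\mathbb E[\ell'(0,y)xx^\top]$ to have rank $r$. For the odd targets considered here, that matrix vanishes for every loss $\ell$ that is an even function of the residual.

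Barzilai and Shamir [5] prove $\tilde\Omega(d^{k-1})$ lower bounds for SGD under a bound on a gradient condition number. Theorem 4.1 follows their idea of tracking the row space of the weights. It makes no such hypothesis and has a weaker exponent.

**Spectral methods.** Covariance matrices weighted by a function of the label are a known route to the hidden subspace [7, 17]. Training from a small initialization is known to resemble power iteration [19, 25]. In our setting, SAM supplies the weights by itself. The cumulant estimate in Appendix D is a form of a classical bound for smooth functions of nearly Gaussian variables [14].

## 7 Conclusion

In this paper, we proved that stochastic SAM trains a shallow network on targets of arbitrarily high leap with $\tilde O(d)$ samples, which tuned one-pass SGD cannot do on the same network. The advantage comes from weighting each example's sharpness by its own residual.

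The result has several limitations. First, it concerns the square loss and Gaussian inputs, and it does not cover logistic classification. Second, the link must be odd because the network has no biases, and for $r\ge2$ its symmetry is needed to make all hidden directions grow at one rate. Third, the initialization is polynomially small, and we have not optimized the dependence of $m$ and $q$ on the target and the accuracy. Finally, we do not claim that the exponent in Theorem 4.1 is sharp.

## Appendix A. Examples of the Assumptions

*Proof of Proposition 2.1.* (1) The monomial is invariant under permutations and even numbers of sign changes. The second link is invariant under rotation by $2\pi/k$. Both groups act irreducibly for $k\ge3$. Both links are homogeneous harmonic polynomials of degree $k$, so they have leap $k$.

The conditional mean $\mathbb E[\,|y|\mid z]$ increases strictly with $|g(z)|$. It therefore increases strictly with $\|z\|$ along almost every ray. Conditioning on $z/\|z\|$ and applying Chebyshev's association inequality gives $\gamma>0$.

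(2) The link is odd and invariant under rotation by $2\pi/k$. Its angular frequencies are thus odd multiples of $k$, so it is orthogonal to all polynomials of degree below $k$. For the same reason its Taylor terms of degree below $k$ vanish. As $h\to0$, it converges to a nonzero multiple of $\operatorname{Re}(z_1+iz_2)^k$ and is dominated by $C\|z\|^k$. Both claims follow from (1) by continuity.

(3) As $\varsigma\to\infty$, we have $\varsigma\,\mathbb E[\operatorname{sgn}(b'z-y)z]\to\sqrt{2/\pi}\,b'$ for each fixed $b'$. Hence $b\to0$. Write
$$\gamma=\mathbb E\big[|bz-y|(z^2-1)\big]+b\,\mathbb E\big[\operatorname{sgn}(bz-y)\,z(z^2-1)\big].$$
The second term is $O(|b|/\varsigma)$. With $\varphi$ as in Section 5.2, the quantity $\sqrt{2\pi}\,\varsigma\varphi(a)$ is at most $a^2$ and tends to $a^2$. Therefore $\sqrt{2\pi}\,\varsigma\gamma\to\mathbb E[\mathrm{He}_k^2(z^2-1)]=2k\cdot k!>0$. ∎

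## Appendix B. Properties of the SAM Update

*Proof of Lemma 5.1.* (1) Since $e^{-2|u|}\le\sigma'(u)\le1$, Jensen's inequality gives
$$1\le\langle\sigma'(u_j)^2\rangle^{-1/2}\le e^{2\langle|u_j|\rangle}.$$
The variable $\langle|u_j|\rangle$ has sub-Gaussian norm $O(\|W\|)$, and $\|x\|/\sqrt d-1$ has sub-Gaussian norm $O(d^{-1/2})$. This proves the claim for $\Delta$. The claim for $\Gamma$ follows because $\sigma$ and $\sigma'$ are Lipschitz.

(2) Integrate out $\xi$, noting that $s=1$ exactly when $\xi<\Phi-g$. Then $B_j=\mathbb E[H_j\,x]$, where $H_j$ is built from
$$\mathbb P(\xi<\Phi-g\mid x),\qquad\mathbb E[\xi\mathbf 1_{\xi<\Phi-g}\mid x],$$
and the smooth expressions obtained by fixing $s=\pm1$. Each derivative of $\sigma'$ is bounded by a multiple of $\sigma'$. Hence the first two derivatives of $\Delta$ in $(u_1,\dots,u_m)$ are at most $C_m\Delta$. Those of $H_j$ are then at most $C_m(1+|g|)(1+\Delta)^C$.

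Hölder's inequality now bounds the derivatives of $B$ independently of $d$. The reflection $P_\perp x\mapsto-P_\perp x$ gives $P_\perp B=0$ when $P_\perp W=0$. Replacing $\|x\|/\sqrt d$ by $1$ leaves $s$ unchanged and changes the coefficient in (5.1) by $O(d^{-1/2})$ in $L^2$.

(3) The factors $\Gamma,s,\Delta$ are common to all neurons, and $\psi_\Delta$ is bounded and $C(1+\Delta)$-Lipschitz. Both bounds follow from (1) and Hölder's inequality. ∎

*Proof of Lemma 5.2.* (1) Put $u=v\cdot x$, $\delta_x=\delta\|x\|/\sqrt d$ and $\tilde u=u+s\delta_x$. Then
$$B_0(v)=-\mathbb E[f(u)x],\qquad f(u)=\big(\sigma(\tilde u)-y/\sqrt m\big)\sigma'(\tilde u).$$
As a function of $u$, the coefficient $f$ has at most one jump, located where $\sigma(u)=y/\sqrt m$. The jump goes from a negative value to a positive one. Elsewhere,
$$f'=\sigma'(\tilde u)^2+\big(\sigma(\tilde u)-y/\sqrt m\big)\sigma''(\tilde u)\ge1-C\big(u^2+\delta_x^2+|y|/\sqrt m\big),$$
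with an absolute constant. After averaging over $\xi$, the jump contributes a nonnegative term to the derivative.

Thus $-DB_0$ is symmetric and at least $\frac12I$ on a ball whose radius $c_0$ does not depend on $\delta$. Also $\|B_0(0)\|\le\delta+(\mathbb Ey^2/m)^{1/2}<c_0/4$. So $-B_0$ is the gradient of a strongly convex function with a unique interior minimizer $v_*$.

By uniqueness, $v_*$ is fixed by $\mathcal G\times O(d-r)$. Hence $P_\perp v_*=0$, and $v_*=0$ if $r\ge2$. If $r=1$, then for each fixed $b'$,
$$U^\top B_0(Ub'/\sqrt m)=-\sigma(\delta)\sigma'(\delta)\,\mathbb E[\operatorname{sgn}(b'z-y)z]+o_m(1).$$
The limit changes sign at $b'=b$. In both cases $\sqrt m\,U^\top v_*=b+o_m(1)$.

(2) At a configuration with equal neurons, a smooth symmetric function of the neurons has zero derivative in every direction $e$ with $\langle e_j\rangle=0$. So only the explicit dependence on $u_j$ in (5.1) contributes to the derivative of $B_j$ in such a direction. This gives the expansion, with $A(v)=\mathbb E[\theta\,xx^\top]$ and
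$$\theta=-\Big(\sigma(\delta_x+su)-\frac{sy}{\sqrt m}\Big)\,\sigma''(\delta_x+su)\,\big(1-2\delta_x\sigma(su)\big).\tag{B.1}$$
The $L^2$ norm of $\theta-\lambda_0$ is $O(\|v\|+m^{-1/2})$, which gives the bound on $A(v)$.

(3) The symmetric matrix $A(v_*)$ commutes with $\mathcal G\times O(d-r)$, so it has the stated block form. Replacing $\delta_x$ by $\delta$ in (B.1) costs $O(d^{-1/2})$. Expanding at $v=v_*$ gives, in $L^2$,
$$\theta=\lambda_0+\frac{\operatorname{sgn}(b\cdot z-y)}{\sqrt m}\,(c_1\,b\cdot z-c_2\,y)+\frac{o_m(1)}{\sqrt m},$$
where
$$c_1=-(\sigma\sigma'')'(\delta)-2\delta\lambda_0=4\delta+O(\delta^3),\qquad c_2=-\sigma''(\delta)=2\delta+O(\delta^3),$$
with absolute constants. Therefore
$$\lambda-\lambda_\perp\ge\frac{2\delta}{r\sqrt m}\big(\gamma-C_K\delta^2-o_m(1)\big),$$
and Assumption 2 completes the proof. ∎

## Appendix C. Omitted Proofs in the Alignment Phase

We prove Proposition 5.3. Put $\nu=\sqrt{\eta d}\,\log d$, so that $\nu\log d\to0$.

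Suppose that martingale differences in a Euclidean space have conditional second moments at most $C_m\eta^2d$. By Doob's inequality, their partial sums over $O(\eta^{-1}\log d)$ steps are all at most $\nu$ with probability $1-o_d(1)$. By summation by parts, sums discounted by a fixed factor in $[0,1]$ are then at most $2\nu$. We apply these bounds to processes stopped when one of the estimates being proved first fails.

**Step 1: the reference trajectory.** Let $v_t$ be the common neuron when Algorithm 1 starts from $W=0$ and uses the same samples. It is independent of $W_0$. The map $v\mapsto v+\eta B_0(v)$ contracts by the factor $1-\eta/2$. Subtracting the martingale partial sums from $v_t$ leaves this recursion with a forcing term of size at most $C_m\eta\nu$. Hence
$$\|v_t-v_*\|\le e^{-\eta t/2}\|v_*\|+C_m\nu .\tag{C.1}$$
By Lemmas 5.1(2) and 5.2(2),
$$\|A(v_t)-A(v_*)\|\le\min\big\{Cm^{-1/2},\ C_m(e^{-\eta t/2}+\nu)\big\}.\tag{C.2}$$

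**Step 2: the linearized dynamics.** Let $\theta_t$ be (B.1) along $v_t$, and define
$$M_0=I,\qquad M_{t+1}=\frac{I+\eta\theta_tx_tx_t^\top}{1+\eta\lambda}\,M_t .$$
Put
$$\kappa=\frac{\lambda-\lambda_\perp}{1+\eta\lambda},\qquad Q=P_U+(1-\eta\kappa)P_\perp,\qquad t_0=\Big\lceil\frac{3\log d}{\eta\kappa}\Big\rceil .$$
In this step we set $\theta_t$ to zero if $\|x_t\|^2>2d$ or $|y_t|>C\log^{p/2}d$. For a suitable $C$ this has probability at most $d^{-4}$ per step, and it changes $A(v_t)$ by $O(1/d)$. Then
$$M_t=Q^t+\sum_{i<t}Q^{t-1-i}(\eta E_iM_i+X_i),$$
where $\|E_i\|$ obeys (C.2) and the $X_i$ are martingale differences. In particular $\sum_{i<t_0}\eta\|E_i\|\le Cm^{-1/2}\log m$.

We use the matrix Freedman inequality [21, Corollary 1.3]. Suppose that a $d\times d$ matrix martingale has differences of norm at most $R$, and that both of its predictable quadratic variations have norm at most $S$. Then its norm exceeds $a$ with probability at most $2d\exp\big(-\frac{a^2/2}{S+Ra/3}\big)$.

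While $\|M_i\|\le2$, the martingale part of the last display satisfies these conditions with $R=C\eta d\log^{p/2}d$ and $S=C_m\eta d\log d$. Take $a=1/\log d$ and a union bound over $t\le t_0$. With probability $1-o_d(1)$,
$$\|M_t-Q^t\|\le Cm^{-1/2}\log m\qquad\text{for all }t\le t_0 .\tag{C.3}$$

For $t\ge t_0/2$ we have $\|E_t\|\le C_m\nu$ and $\|M_t\|_F^2\le\|P_\perp M_t\|_F^2+4r$. Also $\mathbb E_t\|X_t\|_F^2\le C\eta^2d\|M_t\|_F^2$. Hence
$$\mathbb E_t\|P_\perp M_{t+1}\|_F^2\le(1-\eta\kappa)\|P_\perp M_t\|_F^2+C_m\eta\nu .$$
The value at time $t_0/2$ is at most $4d$, and it is damped by a factor $O(d^{-3/2})$. So $\|P_\perp M_{t_0}\|_F=o_d(1)$ in probability.

**Step 3: validity of the linearization.** Let $Y_t=W_t-(v_t,\dots,v_t)$. Stop if $\|Y_t\|>\alpha^{3/4}$ or if the two trajectories produce different signs $s$. Since $\xi$ has a bounded density, the signs differ with conditional probability at most $C_m\|Y_t\|$.

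For a fixed sign, the coefficient in (5.1) is smooth in $(u_1,\dots,u_m)$, with derivative bounds as in Appendix B. Put $R_{t,j}=e_{t,j}-(1+\eta\lambda)^tM_te_{0,j}$. Taylor expansion and $\eta d\le1$ give, with the expectations restricted to the event that the signs agree,
$$\mathbb E_t\|Y_{t+1}\|^2\le(1+C_m\eta)\|Y_t\|^2,\qquad\mathbb E_t\|R_{t+1}\|^2\le(1+C_m\eta)\|R_t\|^2+C_m\eta\|Y_t\|^4 .$$
We have $(1+C_m\eta)^{t_0}\le d^{C_m}$, with an exponent that does not depend on $q$. For large $q$, with probability $1-o_d(1)$, there is therefore no stop before $t_0$ and $\|R_{t_0}\|=o_d(1)\,\alpha$.

Put $\pi_t=\alpha(1+\eta\lambda)^t$ and $L=(U^\top M_{t_0}M_{t_0}^\top U)^{1/2}$. By (C.3), $\|L-I\|=o_m(1)$. The matrix $M_{t_0}$ is independent of $W_0$, so
$$\omega_j^0=L^{-1}U^\top M_{t_0}w_{0,j}/\alpha$$
are independent standard Gaussian vectors. We have shown that
$$e_{t_0,j}/\pi_{t_0}=UL\big(\omega^0_j-\langle\omega^0_j\rangle\big)+o_d(1).\tag{C.4}$$
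By Chebyshev's inequality, with probability at least $1-\epsilon/2$ the empirical moments of the $\omega_j^0$ up to order $N$ are within $Cm^{-1/2}$ of the Gaussian moments. We work on this event.

**Step 4: growth to a fixed scale.** Let $t_1$ be the first time with $\pi_t\ge\tau_0$. It is deterministic and of order $\eta^{-1}\log d$. On $[t_0,t_1]$, stop if $\|e_t\|/\pi_t$ exceeds twice its value at $t_0$.

By Lemma 5.2(2), the argument of Step 1 applies to $\bar w_t$ with an additional forcing term $O_m(\eta\pi_t^2)$. It gives $\|\bar w_t-v_*\|\le C_m(\pi_t^2+\nu)$. The same lemma gives
$$\frac{e_{t+1}}{\pi_{t+1}}=Q\frac{e_t}{\pi_t}+\eta\,O_m(\pi_t+\nu)+X_t',$$
where the martingale differences $X'_t$ have second moments $O(\eta^2d)$ by Lemma 5.1(3). Summing and using (C.4), we obtain
$$\|e_t/\pi_t-e_{t_0}/\pi_{t_0}\|\le C_m\pi_t+o_d(1).$$

Choose $\tau_0$ to be a power of $1/m$ such that $C_m\tau_0\le m^{-2}$ for the finitely many constants in this step and the next. Then there is no stop. The representation in (5.3) holds with $v=U^\top\bar w_{t_1}$ and $\omega_j=\omega_j^0-\langle\omega_j^0\rangle+O(1/m)$. This perturbation preserves the moment bounds.

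**Step 5: the orthogonal component.** The field $P_\perp B$ vanishes on $\{P_\perp W=0\}$. At $(v_*,\dots,v_*)$, the quadratic form of its derivative is at most $\lambda_\perp$. Put $\lambda'=(\lambda+\lambda_\perp)/2$. By Lemma 5.1(2) and the choice of $\tau_0$, for $t_0\le t<t_1$,
$$\mathbb E_t\|P_\perp W_{t+1}\|^2\le(1+2\eta\lambda')\|P_\perp W_t\|^2+C\eta^2d .$$
Start this recursion at the first time with $\pi_t\ge\nu$, which comes after $t_0$ for large $q$. At that time Step 4 gives $\|P_\perp W_t\|\le C_m\nu$. The second moment at $t_1$ is thus at most $C_m\nu^{2-2\lambda'/\lambda}=o_d(1)$. ∎

## Appendix D. Omitted Proofs in the Fitting Phase

We prove Proposition 5.4. The argument is deterministic, and $\tau=\tau(t)\le2\tau_K$ throughout.

Every derivative of $\psi_\Delta(u)$ in $(u,\Delta)$ is bounded by a polynomial in $\Delta$. By Lemma 5.1(1), for each fixed $n\ge1$ we have $\|\nabla^nV_t\|\le C$ and
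$$\nabla^nV_t(w)=\sigma(\delta)\,\psi_\delta^{(n-1)}(0)\,\mathbb E[s^nz^{\otimes n}]+O\big(\|w\|+\|W\|+m^{-1/2}\big).\tag{D.1}$$
For $n=2$ the leading term is $-\lambda_0I$.

**Step 1: the shape of the cloud.** Let $\chi_t$ be the flow of $-\nabla V_t$, and put $\Psi_t(\zeta)=\chi_t(v+e^{-\lambda_0t}L\zeta)$. Then $w_j(t)=\Psi_t(\tau\omega_j)$. Assume provisionally that
$$\|\chi_t(v)\|+\|W\|\le C'(\tau+m^{-1/2}).$$
The total time is $O(\log m)$, so the right side has integral $o_m(1)$. The constants below are therefore independent of $C'$ once $m$ is large.

Let $\|\zeta\|\le c$. By (D.1) and Grönwall's inequality, the trajectory ending at $\Psi_t(\zeta)$ lies within $2e^{\lambda_0(t'-t)}\|\zeta\|$ of $\chi_{t'}(v)$ at each time $t'\le t$. Along this trajectory,
$$\int_0^t\|\nabla^2V_{t'}+\lambda_0I\|\,dt'\le C\|\zeta\|+o_m(1).$$
The propagator of the variational equation over a time span $a$ is thus $e^{\lambda_0a}(I+O(\|\zeta\|)+o_m(1))$.

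By induction on $n\ge2$, the derivative $D^n\chi_{t'}$ solves this equation with a source term $O(e^{n\lambda_0t'})$. It is therefore itself $O(e^{n\lambda_0t'})$. Consequently
$$D\Psi_t(0)=I+o_m(1),\qquad\|D^n\Psi_t(\zeta)\|\le C\quad\text{for }1\le n\le N,\ \|\zeta\|\le c.\tag{D.2}$$
All the points $\tau\omega_j$ lie in this ball, because $\max_j\|\omega_j\|\le(Cm)^{1/N}$. Hence the rescaled neurons $\hat e_j=e_j/\tau$ satisfy $\|\hat e_j\|\le C(1+\|\omega_j\|)$. Their moments, up to the orders used below, are within $o_m(1)$ of the Gaussian moments.

For the mean, (D.1) gives $\dot{\bar w}=-\sigma(\delta)\sigma'(\delta)\,\mathbb E[sz]+o_m(1)$. We have the pointwise inequalities
$$s\Phi\ge|\Phi|-2|y|,\qquad|\Phi/\sqrt m-\bar w\cdot z|\le\langle|u_j|^3\rangle .$$
They give $\mathbb E[s\,\bar w\cdot z]\ge c\|\bar w\|-C(m^{-1/2}+\tau^3)$. So $\|\bar w\|$ decreases whenever it exceeds a large multiple of $m^{-1/2}+\tau^3$, and
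$$\|\bar w\|\le C(m^{-1/2}+\tau^3).\tag{D.3}$$
For large $C'$, the bounds (D.2) and (D.3) strictly improve the provisional assumption. It therefore holds throughout.

**Step 2: the cumulant hierarchy.** Let $\hat\kappa_n$ be the $n$th cumulant tensor of the empirical distribution of the $\hat e_j$. We claim that
$$\|\hat\kappa_n\|\le C(\tau^{n-2}+m^{-1/2})\qquad\text{for }2\le n\le2K+1 .\tag{D.4}$$
These cumulants are multilinear and invariant under translation. Expand $(\Psi_t(\tau\omega)-\Psi_t(0))/\tau$ to degree $n-1$ using (D.2). The remainder contributes $O(\tau^{n-1})$.

Every other term is $O(\tau^{l-n})$ times a joint empirical cumulant of $n$ nonconstant monomials in $\omega$, of total degree $l$. By (5.3), that joint cumulant is within $Cm^{-1/2}$ of its Gaussian value. By Wick's formula, the Gaussian value is a sum over pairings that connect all $n$ monomials. A connected graph on $n$ vertices has at least $n-1$ edges, so the sum is empty unless $l\ge2n-2$. This proves (D.4).

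For a multi-index $\beta$, put $\mu_\beta=\bar w^\beta$ if $|\beta|=1$ and $\mu_\beta=\langle e_j^\beta\rangle$ otherwise. For odd $J\le K$, let $\mathcal B_J$ be the set of multi-indices of odd degree at most $J$. Define
$$H_J=\max_{\beta\in\mathcal B_J}\frac{|\mu_\beta|}{\tau^{|\beta|}},\qquad P_J(z)=\sqrt m\sum_{\beta\in\mathcal B_J}\frac{\sigma^{(|\beta|)}(0)}{\beta!}\,\mu_\beta\,z^\beta .$$

In the moment–cumulant formula, every term of an odd centered moment contains an odd cumulant of order at least $3$. If that order is at most $J$, the inverse formula bounds the cumulant by $CH_J$. Otherwise the order is at least $J+2$, and (D.4) applies. Hence
$$|\mu_\beta|/\tau^{|\beta|}\le C(H_J+\tau^J+m^{-1/2})\qquad\text{for all odd }|\beta|\le2K+1 .\tag{D.5}$$

Put $\tau_1=m^{-1/8}$, and $\tau_J=m^{-1/(4J)}$ for odd $J\ge3$. In the rest of the proof, $3\le J\le K$ and
$$\tau_{J-2}\le\tau\le2\tau_J .$$
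On this range $m^{-1/2}\le\tau^J$, $\sqrt m\,\tau^{2J}\le C$ and $\|\bar w\|\le C\tau^3$.

All odd Taylor coefficients of $\tanh$ are nonzero. By equivalence of norms on polynomials, $\sqrt m\,|\mu_\beta|\le C\|P_J\|_1$ for $\beta\in\mathcal B_J$. In particular $H_J\le C\|P_J\|_1/(\sqrt m\,\tau^J)$.

Now expand $\sigma$ in $\Phi=\sqrt m\langle\sigma(w_j\cdot z)\rangle$ to degree $2K+1$. The difference $\Phi-P_J$ has three parts:

- the Taylor remainder, which is $O(\sqrt m\,\tau^{2K+3})$;
- the error from centering the moments of degree at least $3$, which is $O(\sqrt m\,\|\bar w\|\tau^2)$;
- the centered moments of degree above $J$, which contribute $O\big(\sqrt m\,\tau^{J+2}(H_J+\tau^J)\big)$ by (D.5).

Therefore
$$\|\Phi-P_J\|_2\le C\tau^2\big(1+\|P_J\|_1\big).\tag{D.6}$$

**Step 3: a Lyapunov inequality.** We compare $P_J$ with a polynomial $P^\circ$ in two cases: $P^\circ=0$, or $P^\circ=P^*$ with $J=K$ and $\tau\ge\tau_K$. Write $P^\circ$ in the form of $P_J$, with coefficients $\mu^\circ_\beta$. In both cases $|\mu^\circ_\beta|\le C\tau^{2J}$. Put
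$$D=\|P_J-P^\circ\|_1,\qquad h_\beta=(\mu_\beta-\mu_\beta^\circ)/\tau^{|\beta|}\quad(\beta\in\mathcal B_J).$$
Equivalence of norms gives
$$|\mu_\beta-\mu_\beta^\circ|\le\frac{C_KD}{\sqrt m},\qquad\|h\|\le\frac{CD}{\sqrt m\,\tau^J}.\tag{D.7}$$

Write $\nabla\hat e_j^\beta$ for the gradient of the monomial evaluated at $\hat e_j$. For $|\beta|,|\beta'|\ge2$ define
$$G_{\beta\beta'}=\big\langle\nabla\hat e_j^\beta\cdot\nabla\hat e_j^{\beta'}\big\rangle-\big\langle\nabla\hat e_j^\beta\big\rangle\cdot\big\langle\nabla\hat e_j^{\beta'}\big\rangle .$$
Let $G$ be the block-diagonal matrix on $\mathcal B_J$ that is the identity in degree $1$ and has these entries in degrees at least $3$. Its Gaussian counterpart is positive definite, because only affine polynomials have constant gradient. Step 1 therefore gives $cI\preceq G\preceq CI$. Our Lyapunov function is
$$\mathcal E=h^\top G^{-1}h .$$

Let $V_\beta$ be the Taylor coefficients at $0$ of $\zeta\mapsto V_t(\bar w+\zeta)+\frac{\lambda_0}2\|\zeta\|^2$. They are bounded, and those of degree $2$ are $O(\tau)$ by (D.1). Equation (5.2) becomes
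$$\dot{\hat e}_j=-\sum_{2\le|\beta'|\le J+1}V_{\beta'}\,\tau^{|\beta'|-2}\big(\nabla\hat e_j^{\beta'}-\langle\nabla\hat e_j^{\beta'}\rangle\big)+O\big(\tau^J(1+\|\hat e_j\|^{J+1})\big).$$
Every coefficient here is $O(\tau)$, so $\|\dot G\|\le C\tau$.

If $|\beta|$ is odd and $|\beta'|$ is even, each term of $G_{\beta\beta'}$ contains an odd centered moment of order at most $2J-1$. By (D.5), such entries are $O(H_J+\tau^J)$. Also $H_J\le\|h\|+C\tau^J$, and the derivative of $\mu_\beta^\circ/\tau^{|\beta|}$ is $O(\tau^J)$. For $\beta\in\mathcal B_J$ with $|\beta|\ge3$, it follows that
$$\dot h_\beta=-\sum_{\beta'\in\mathcal B_J,\ |\beta'|\ge3}G_{\beta\beta'}V_{\beta'}\tau^{|\beta'|-2}+O(\tau\|h\|+\tau^J).$$
For $|\beta|=1$ we have $\dot h_\beta=-V_\beta/\tau+O(\tau)$, because $\dot{\bar w}=-\nabla V_t(\bar w)+O(\tau^2)$ and $\|\bar w\|\le C\tau^3$. Combining these formulas with (D.7) gives
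$$\dot{\mathcal E}\le-\frac2{\tau^2}\sum_{\beta\in\mathcal B_J}(\mu_\beta-\mu_\beta^\circ)V_\beta+\frac{CD}{\sqrt m}+C\tau\mathcal E .$$

For $n\le K$ we have $|\sigma(\delta)\psi_\delta^{(n-1)}(0)-\delta\sigma^{(n)}(0)|\le C_K\delta^2$. By (D.1), for large $m$ and $\beta\in\mathcal B_J$,
$$\Big|V_\beta-\frac{\delta\,\sigma^{(|\beta|)}(0)}{\beta!}\,\mathbb E[sz^\beta]\Big|\le C_K\delta^2 .$$
We conclude that
$$\dot{\mathcal E}\le-\frac{2\delta}{\sqrt m\,\tau^2}\Big(\mathbb E\big[s(P_J-P^\circ)\big]-C_K\delta D\Big)+C\tau\mathcal E .\tag{D.8}$$

**Step 4: induction on the degree.** We show that for each odd $J$ with $3\le J\le K$,
$$H_J\le Cm^{-1/4}\qquad\text{whenever }\tau_J\le\tau\le2\tau_J .\tag{D.9}$$
Take $P^\circ=0$, so that $\sqrt{\mathcal E}$ is comparable to $H_J$. Pointwise, $sP_J\ge|P_J|-2|y|-2|\Phi-P_J|$. For small $\delta$, (D.6) then bounds the bracket in (D.8) from below by $D/2-C$. With (D.7), this yields
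$$\dot{\mathcal E}\le\frac C{\sqrt m\,\tau^2}-c\,\tau^{J-2}\sqrt{\mathcal E}+C\tau\mathcal E .\tag{D.10}$$

At $\tau=\tau_{J-2}$, apply (D.5) at level $J-2$. Use (D.3) if $J=3$, and the induction hypothesis if $J\ge5$. In both cases
$$\sqrt{\mathcal E}\le Cm^{-1/4}/\tau_{J-2}.$$
Dropping the negative term in (D.10) and integrating extends this bound up to $\tau=2\tau_J$. Since $m^{-1/4}=\tau_J^J$ and $\tau_J^2/\tau_{J-2}\to0$, it implies $\sqrt{\mathcal E}=o_m(1)\,\tau_J^{J-2}$.

Now let $\tau_J/2\le\tau\le2\tau_J$. The first term of (D.10) is $O(\tau_J^{2J-2})$, and the last term is negligible compared with the middle one. Whenever $\sqrt{\mathcal E}$ exceeds a large multiple of $\tau_J^J$, we therefore have
$$\frac d{dt}\sqrt{\mathcal E}\le-c\,\tau_J^{J-2}.$$
So $\sqrt{\mathcal E}$ falls to that level within time $o_m(1)$ and remains below it. This proves (D.9).

**Step 5: fitting the target.** Take $J=K$ and $P^\circ=P^*$. On $\mathcal I$, the bound (D.9) gives $\mathcal E\le Cm^{-1/2}$. Multiply (D.8) by $\sqrt m\,\tau^2$ and integrate by parts over $\mathcal I$, whose length is $(\log2)/\lambda_0$. The result is
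$$\int_{\mathcal I}\Big(\mathbb E\big[s(P_K-P^*)\big]-C_K\delta D\Big)\,dt\le C\tau_K^2=o_m(1).$$
Since $s(\Phi-y)=|\Phi-y|$, we have
$$\begin{aligned}\mathbb E\big[s(P_K-P^*)\big]&\ge\mathbb E|\Phi-y|-\mathbb E|P^*-y|-\|\Phi-P_K\|_1,\\ D&\le\mathbb E|\Phi-y|+\mathbb E|P^*-y|+\|\Phi-P_K\|_1 .\end{aligned}$$
By (D.6), $\|\Phi-P_K\|_2=o_m(1)(1+D)$. Substituting and rearranging proves the averaged bound in Proposition 5.4.

The same estimate gives $D\le2\|\Phi-P^*\|_1+o_m(1)$. Together with $\|P_K-P^*\|_2\le C_KD$, this proves the last claim. ∎

## Appendix E. Proofs of the Lower Bounds

### E.1 Proof of Theorem 4.1

Constants may now depend on $m$ and $q$, and $\ell$ denotes a power of $\log d$ that may change from line to line. Put $T=d^{2-1/(k-1)-c}$.

View $W$ as an $m\times d$ matrix. Let $\Sigma=WW^\top$, let $P$ be the projection onto the row space, and put $x'=(I-P)x$ and $Z=\|PU\|_F^2$. Call a step *typical* if
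$$d/2\le\|x'\|^2\le2d\qquad\text{and}\qquad|y|+\|Px\|+\|U^\top x\|\le\ell .$$
This has conditional probability at least $1-d^{-10}$. Stop at the first atypical step, or when $Z\ge d^{-1/(k-1)}$.

**One step.** We can write $W^+=\beta_t\big(W+(y-\Phi)\,\phi\,x^\top\big)$, where $\phi\in\mathbb R^m$ and $\Phi$ are functions of $Px$, and $|\Phi|\le\sqrt m$. A step with $\phi=0$ does not change $P$. Otherwise put
$$\kappa_0=\|\Sigma^{-1/2}\phi\|,\quad v=\frac{W^\top\Sigma^{-1}\phi}{\kappa_0},\quad\kappa=(y-\Phi)\kappa_0,\quad a=1+\kappa\,v\cdot x,\quad b=\kappa\|x'\| .$$
The unit vector $v$ lies in the row space. The update replaces it by $av+\kappa x'$ and keeps its orthogonal complement in the row space. With $h=\|U^\top v\|$, this gives
$$\frac{\det\Sigma^+}{\det\Sigma}=\beta_t^{2m}(a^2+b^2),\qquad Z^+-Z=\frac{2a\kappa\,(U^\top v)\cdot(U^\top x')+\kappa^2\|U^\top x'\|^2-b^2h^2}{a^2+b^2}.\tag{E.1}$$

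Put $\chi=\min\{1,\kappa_0^2d\}$. Given $x$, the label noise makes $|y-\Phi|$ larger than a positive constant with probability at least $1/2$. Hence
$$\mathbb E_t[\min\{1,b^2\}\mid x]\ge\chi/C\qquad\text{if }\|x'\|^2\ge d/2 .\tag{E.2}$$

**Total movement of the row space.** On a typical step $|a-1|\le\ell|b|/\sqrt d$, so
$$1+b^2/2-\ell/d\le a^2+b^2\le C(1+b^2).$$
With probability $1-o(1)$ we have $\det\Sigma_0\ge d^{-C}$, and we condition on this event. Before stopping, $\det\Sigma_t\le d^C$. Summing the logarithm of the first identity in (E.1) gives $\sum_t\min\{1,b_t^2\}\le\ell(1+T/d)$. By (E.2),
$$\mathbb E\sum_t\chi_t\le\ell(1+T/d).\tag{E.3}$$

**Drift of the alignment.** Consider the three terms of $Z^+-Z$ on a typical step. The second is at most $\ell\chi/d$. By (E.2), the third has conditional mean at most $-\mathbb E_t[\chi h^2]/C$, up to $O(d^{-10})$. The first equals
$$2\kappa\,(U^\top v)\cdot(U^\top x')\,\mathbf 1_{\chi<1}+O(\ell\chi h/\sqrt d).$$
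For $\chi=1$ this follows from $2|ab|\le a^2+b^2$. For $\chi<1$ it follows from $|\kappa|\le\ell\sqrt{\chi/d}$ and $|a/(a^2+b^2)-1|\le\ell\sqrt\chi$.

Let $g_n$ be the degree-$n$ Hermite component of $g$. Conditioning on $Px$ multiplies the norm of a degree-$n$ Hermite polynomial in $z$ by at most $\|PU\|^n$. Gaussian integration by parts in $x'$ therefore gives
$$\big\|\mathbb E[(y-\Phi)\,U^\top x'\mid Px]\big\|_2^2\le C\sum_{n\ge k}n\|g_n\|_2^2\,Z^{n-1}\le CZ^{k-1}.$$
So the displayed linear term has mean at most $C(\mathbb E_t[\chi h^2]\,Z^{k-1}/d)^{1/2}$.

Atypical steps contribute $O(d^{-4})$. By Young's inequality, the negative term absorbs all occurrences of $h$. Since $Z^{k-1}\le1/d$ before stopping,
$$\mathbb E_t[Z^+-Z]\le\ell\,\mathbb E_t\chi/d+C/d^2 .$$
Initially $\mathbb EZ_0=O(1/d)$. By (E.3) and Markov's inequality, $Z$ reaches $d^{-1/(k-1)}$ before time $T$ with probability at most
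$$\ell\,(1/d+T/d^2)\,d^{1/(k-1)}=o(1).$$

**From alignment to error.** Put $f=\operatorname{sgn}g_U-\mathbb E[\operatorname{sgn}g_U\mid Px]$. Then $|f|\le2$, and $f$ is orthogonal to $\Phi$. Since $\operatorname{sgn}g$ has mean zero, the conditional expectation has $L^2$ norm at most $\sqrt Z$. Therefore
$$2\|\Phi-g_U\|_1\ge\mathbb E[(g_U-\Phi)f]\ge\|g\|_1-\|g\|_2\sqrt Z ,$$
which proves the theorem. ∎

### E.2 Proof of Theorem 4.2

For independent copies $U,U'$, the Hermite expansion gives $|\mathbb E_x[g_Ug_{U'}]|\le\|g\|_2^2\,\|U^\top U'\|^k$. Also $\mathbb E\|U^\top U'\|^{2k}\le Cd^{-k}$. Hence the operator $\mathbb E_U[g_U\otimes g_U]$ has Hilbert–Schmidt norm at most $Cd^{-k/2}$. For every fixed parameter value,
$$\mathbb E_U\big\|\mathbb E_x[g_U\nabla_\vartheta f]\big\|^2\le CR^2d^{-k/2}.$$

Compare with the null oracle in which $g$ is replaced by $0$. Under the null oracle the queries are independent of $U$. By the chain rule, the relative entropy of the null transcript with respect to the true one, averaged over $U$, is at most $CTR^2d^{-k/2}/\iota^2$. Pinsker's inequality gives the first term of the bound.

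Under the null oracle, $\hat f$ is independent of $U$. The square of its success probability is therefore at most $\mathbb P(\|g_U-g_{U'}\|_1<\frac23\|g\|_1)$. Testing against $\operatorname{sgn}g_U$ gives
$$\|g_U-g_{U'}\|_1\ge\|g\|_1-\|g\|_2\,\|U^\top U'\| ,$$
so this probability is $o(1)$. ∎
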